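# Random approximation of finite sums with few random bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathé found the optimal root mean square error for approximating the mean of $m$ numbers in $[-1,1]$ from $n$ randomly chosen ones. We study this problem for methods that choose among only $N$ deterministic rules, as a method with $\log_2N$ random bits does. If $n/m\to0$, $N/m\to0$ and $nN/m\to\infty$, the optimal error is asymptotically equal to $\sqrt{2m/(enN)}$. The lower bound covers adaptive and nonlinear rules, and linear rules attain it. The upper bound rests on the sharp inequality $\mathbf E|X-\mathbf EX|\le\sqrt{(2/e)\operatorname{Var}X}$ for infinitely divisible laws, which we prove. As an application we find the asymptotically optimal mean absolute error of linear Monte Carlo integration on the unit ball of the $L_2$-norm.

*Key words and phrases.* Monte Carlo summation, random bits, optimal error, infinitely divisible distribution.

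## 1. Introduction

Suppose the mean of $x\in[-1,1]^m$ is to be computed from $n<m$ coordinates. By [Mat92, Theorem 2], the smallest root mean square error of a linear Monte Carlo method is
$$\left(1+\sqrt{\frac{n(m-1)}{m-n}}\right)^{-1}.\tag{1}$$
See also [HL82] for the statistical form of this result. Mathé's optimal method chooses among $\binom mn$ deterministic rules. We ask how far this number can be reduced, and what the optimal error becomes when only $N$ rules are allowed.

The order of magnitude is accessible by known arguments. Heinrich, Novak and Pfeiffer [HNP04] obtain the error of crude Monte Carlo with $2\lceil\log_2m\rceil$ bits, and the expander sampler of Goldreich and Wigderson [GW97] uses about $\log_2m$ bits. Lower bounds come from changing the input where a small group of rules does not look, as in [CEG95] and, with a randomly chosen group, in [RT00]. For the general theory of restricted Monte Carlo methods see [Hei20]. These results do not determine the optimal constant, which is the point of (1).

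We prove that for $n=o(m)$ and $m/n\ll N\ll m$ the optimal error is
$$(1+o(1))\sqrt{\frac2e\cdot\frac m{nN}},$$
whether or not adaption and nonlinearity are admitted. The constant $\sqrt{2/e}=0.857\ldots$ comes from a Poisson law with mean $1/2$. It is smaller than the value $\sqrt{2\ln2}=1.177\ldots$ given by the usual union bound, and larger than the Gaussian value $\sqrt{2/\pi}=0.797\ldots$.

The lower bound refines the argument just mentioned. The main work is to show that no other input does more harm. By duality this becomes an extremal problem over all infinitely divisible laws, which is solved in Section 3. The last section applies the solution to integration.

## 2. Optimal approximation with $N$ rules

We normalize the sum and write $\bar x=\frac1m\sum_{j=1}^mx_j$ for $x\in B_\infty^m=[-1,1]^m$. A *rule* $u$ reads at most $n$ coordinates of $x$, possibly adaptively, and returns a real number depending on the values read. It is *linear* if $u(x)=\sum_{j\in I}c_jx_j$ with $\operatorname{card}I\le n$. The linear rules form the class $\mathfrak M_n(\mathbb R^m)$ of [Mat92].

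A *method with $N$ rules* is a probability $P$ that selects rules $u_1,\dots,u_N$ with probabilities $p_1,\dots,p_N$. Any algorithm using at most $r$ random bits and $n$ coordinates is of this form, with $N=2^r$. The error of $P$ is
$$\operatorname{err}(P):=\sup_{x\in B_\infty^m}\Big(\sum_{i=1}^Np_i\,|\bar x-u_i(x)|^2\Big)^{1/2}.$$
Let $\operatorname{err}^{\rm all}(m,n,N)$ be the infimum over all such methods, and $\operatorname{err}^{\rm lin}(m,n,N)$ the infimum over those with linear rules. Throughout,
$$d:=\frac{nN}m .$$

For comparison we first record what the standard sampling argument gives, cf. [New91].

**Proposition 1.** *For all $m,n,N$,*
$$\operatorname{err}^{\rm lin}(m,n,N)\le\frac1{\sqrt n}+\sqrt{\frac{2\ln2}d}.$$

*Proof:* Draw $u_1,\dots,u_N$ independently, each being the average of $n$ independent uniformly chosen coordinates, and put $p_i=1/N$. For fixed $x$, the variable $Z_i=\sqrt n\,(u_i(x)-\bar x)$ satisfies $\mathbf Ee^{tZ_i}\le e^{t^2/2}$ by Hoeffding's lemma. Averaging over a Gaussian $t$ gives $\mathbf Ee^{\lambda Z_i^2/2}\le(1-\lambda)^{-1/2}$ for $0<\lambda<1$. With $1-\lambda=(1+a)^{-2}$, Markov's inequality yields
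$$\mathbf P\Big(\sum_iZ_i^2\ge N(1+a)^2\Big)\le e^{-Na^2/2}.$$
The squared error is convex and even in $x$, so only $2^{m-1}$ vertices of the cube need to be considered. Take $a=\sqrt{2m\ln 2/N}$. □

We turn to the lower bound.

**Theorem 1.** *For all $m,n,N$,*
$$\operatorname{err}^{\rm all}(m,n,N)\ge\frac{2\,(e^{-1/2}-n/m)}{1+\sqrt{2d+1}}.$$

*Proof:* Let $P$ have error $\varepsilon$. On the input $(1,\dots,1)$, let $u_i$ read the set $I_i$ and return $a_i$. Then
$$\sum_ip_i(1-a_i)^2\le\varepsilon^2 .$$
Let $d_j$ be the number of indices $i$ with $j\in I_i$. The average of the $d_j$ is at most $d$.

Form a random set $T\subset\{1,\dots,N\}$ by including each index independently with probability $\theta=1/(2d+1)$. Let $x^T$ equal $1$ on $\bigcup_{i\in T}I_i$ and $-1$ elsewhere. Its mean is $1-2U$, where $U$ is the proportion of coordinates equal to $-1$. For $i\in T$, the rule $u_i$ receives the same answers on $x^T$ as on $(1,\dots,1)$, so it returns $a_i$.

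By Jensen's inequality,
$$U_i:=\mathbf E(U\mid i\in T)=\frac1m\sum_{j\notin I_i}(1-\theta)^{d_j}\ge(1-\theta)^d-\frac nm\ge e^{-1/2}-\frac nm .$$
Averaging the squared error at $x^T$ over $T$, we obtain
$$\varepsilon^2\ge\mathbf E\sum_{i\in T}p_i\big(2U-(1-a_i)\big)^2\ge\theta\sum_ip_i\big(2U_i-(1-a_i)\big)^2 .$$
The triangle inequality now gives $\varepsilon/\sqrt\theta\ge2(e^{-1/2}-n/m)-\varepsilon$, which is the assertion. □

Our main result is that this bound is asymptotically exact.

**Theorem 2.** *Let $n/m\to0$, $N/m\to0$ and $d=nN/m\to\infty$. Then:*

(1) $\displaystyle \operatorname{err}^{\rm all}(m,n,N)\sim\operatorname{err}^{\rm lin}(m,n,N)\sim\sqrt{\frac{2m}{e\,nN}}.$

(2) *This error is attained asymptotically by the uniform choice among $N$ linear rules with nonnegative weights.*

The proof uses the following estimate, established in Section 3.

**Lemma 1.** *If $\xi_1,\xi_2,\dots$ are independent and identically distributed with mean $0$ and variance at most $1$, then*
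$$\mathbf E\Big|\frac1k\sum_{l=1}^k\xi_l\Big|\le\sqrt{\frac2{ek}}+k^{-3/4},\qquad k\in\mathbb N .$$

*Proof (of the theorem):* The lower bound is Theorem 1. For the upper bound note that $d/n=N/m\to0$, so $n\to\infty$. Put $\eta=\sqrt{2\ln n/n}$ and $k=\lfloor(1-\eta)d\rfloor$. Then $k\sim d$.

Let $\omega_{jl}$, for $j\le m$ and $l\le k$, be independent and uniform on $\{1,\dots,N\}$. Define
$$u_i(x):=\frac N{mk}\sum_{(j,l):\,\omega_{jl}=i}x_j,\qquad p_i:=\frac1N .$$
One realization of $\omega$ will be fixed at the end, after which only $i$ is random. For the moment we disregard the restriction to $n$ coordinates and write $\varepsilon(\omega)$ for the error.

Equip $\mathbb R^N$ with the norm $\|y\|^2=\frac1N\sum_iy_i^2$ and write $\bar y=\frac1N\sum_iy_i$. We have
$$\frac1N\sum_iy_i\,(u_i(x)-\bar x)=\frac1m\sum_jx_jZ_j(y),\qquad Z_j(y):=\frac1k\sum_{l=1}^ky_{\omega_{jl}}-\bar y .$$
Taking suprema over $x$ and $y$ gives
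$$\varepsilon(\omega)=\sup_{\|y\|\le1}\frac1m\sum_{j=1}^m|Z_j(y)|.\tag{2}$$
For each fixed $y$ in the unit ball, Lemma 1 bounds $\mathbf E|Z_j(y)|$.

To pass to the supremum, let $\sigma_j$ be independent symmetric signs. We use symmetrization and the contraction principle. The latter states that
$$\mathbf E\sup_{t\in F}\sum_j\sigma_j|t_j|\le\mathbf E\sup_{t\in F}\sum_j\sigma_jt_j$$
for bounded $F\subset\mathbb R^m$; see [BLM13, Chapter 11]. Together they give
$$\mathbf E\sup_{\|y\|\le1}\frac1m\sum_j\big(|Z_j(y)|-\mathbf E|Z_j(y)|\big)\le\frac2m\,\mathbf E\sup_{\|y\|\le1}\sum_j\sigma_jZ_j(y)\le2\sqrt{\frac N{mk}} .$$
For the last step, expand the linear functional $\sum_j\sigma_jZ_j$ in an orthonormal basis. Each of its $N$ coefficients has second moment at most $m/k$.

The number of terms in $u_i$ is binomial with mean $mk/N\le(1-\eta)n$. By Chernoff's bound it exceeds $n$ with probability at most
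$$\big((1-\eta)e^{\eta}\big)^n\le e^{-n\eta^2/2}=1/n .$$
Replace every rule with more than $n$ terms by the zero rule. Since $|\bar x|\le1$, the squared error grows by at most the proportion of replaced rules. Hence some realization of $\omega$ gives an admissible method with error at most
$$\sqrt{\frac2{ek}}+k^{-3/4}+2\sqrt{\frac N{mk}}+\frac1{\sqrt n}.$$
The last three terms are $o(d^{-1/2})$. □

**Corollary 1.** *Let $n\to\infty$ and $n/m\to0$. The following hold both for linear and for arbitrary rules.*

(1) *If $\varepsilon\to0$ and $n\varepsilon^2\to\infty$, the least number of rules needed for error $\varepsilon$ is asymptotic to $2m/(en\varepsilon^2)$.*

(2) *To attain Mathé's error (1) up to a factor $1+o(1)$, it is necessary that $N\ge(2/e-o(1))\,m$ and sufficient that $N/m\to\infty$.*

*Proof:* For fixed $c>0$ and $N\sim2cm/(en\varepsilon^2)$, Theorem 2 applies and the optimal error is asymptotic to $\varepsilon/\sqrt c$. Monotonicity in $N$ proves the first statement. The quantity (1) is asymptotic to $n^{-1/2}$, so the second statement follows from Theorem 1 and Proposition 1. □

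**Remark 1.** We do not determine the constant when $N$ is comparable to $m$. By (1), the formula in Theorem 2 does not extend to $N=m$. If $m=q^2+q+1$ and $n=q+1$ for a prime power $q$, then $N=m$ rules attain (1) exactly. Indeed, a random line of the projective plane contains each point and each pair of points with the same probabilities as a uniform $n$-set, and the error of Mathé's method depends only on these probabilities. For such parameters the necessary condition in Corollary 1 is sharp within the factor $e/2$.

## 3. The mean deviation of infinitely divisible laws

**Theorem 3.** *Every infinitely divisible random variable $X$ with finite variance satisfies*
$$\mathbf E|X-\mathbf EX|\le\sqrt{\tfrac2e\operatorname{Var}X}.$$
*For nonconstant $X$, equality holds exactly for affine images of a Poisson variable with mean $1/2$.*

Li and Prokhorov [LP24] state bounds for the expected positive part of a sum of independent variables with given means and variances, with two-point extremal laws. The value $\sqrt{2/e}$ is what two-point laws give in the limit. Our proof is independent of that work. We vary the Lévy measure, a technique used for other moments in [Pin15], and then apply a Stein identity, cf. [AH19]. The main test function interpolates a solution of Chen's equation for the Poisson law [Che75].

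*Proof (of Lemma 1, from Theorem 3):* Let $\tau$ be Poisson with mean $k$ and independent of the $\xi_l$. Then $X=\sum_{l\le\tau}\xi_l$ is infinitely divisible and centered, with variance at most $k$. Moreover,
$$\mathbf E\Big(X-\sum_{l\le k}\xi_l\Big)^2\le\mathbf E|\tau-k|\le\sqrt k .$$
Thus $\mathbf E|\sum_{l\le k}\xi_l|\le\sqrt{2k/e}+k^{1/4}$. □

The rest of this section proves Theorem 3. By Kolmogorov's representation, centered infinitely divisible laws with finite variance correspond to finite measures $\nu$ on $\mathbb R$ through
$$\log\mathbf Ee^{itX}=\int\frac{e^{itz}-1-itz}{z^2}\,d\nu(z),\qquad\operatorname{Var}X=\nu(\mathbb R).\tag{3}$$
The integrand is continuous in $z$ and vanishes at infinity. On the vaguely compact set $\{\nu(\mathbb R)\le1/2\}$, vague convergence therefore implies convergence in law. As the variances are bounded, it also implies convergence of $\mathbf E|X|$. So $\mathbf E|X|$ has a maximum $M$ on this set.

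Let $Y$, with measure $\nu$, be any maximizer. By scaling, $\operatorname{Var}Y=1/2$, and every $X$ of the form (3) satisfies
$$\mathbf E|X|\le M\sqrt{2\operatorname{Var}X}\le M\big(\tfrac12+\operatorname{Var}X\big).\tag{4}$$
A Poisson variable with mean $1/2$ has mean deviation $e^{-1/2}$, so
$$1/M\le\sqrt e.\tag{5}$$
We have to show that $\nu$ is concentrated at $1$ or at $-1$.

Let $\rho$ be the law of $Y$ divided by $M$, and put
$$A_-=\rho((-\infty,0)),\qquad A_+=\rho((0,\infty)),\qquad H(t)=\mathbf E|Y+t| .$$
Since $Y$ is centered,
$$\int_{y>0}y\,d\rho=\int_{y<0}|y|\,d\rho=\frac12.\tag{6}$$

**Lemma 2.**

(1) *$Y$ has no atom at $0$. The convex function $K(t)=H(t)-H(0)-tH'(0)$ satisfies $K(t)\le Mt^2$ for all $t$.*

(2) *The measure $\nu$ is concentrated on $C=\{z:K(z)=Mz^2\}$.*

(3) *If $z\in C\setminus\{0\}$, then $K'(z)=2Mz$ and $\rho$ has no atom at $-z$. The interval between $0$ and $-z$ has $\rho$-mass $|z|$ and barycenter $-z/2$.*

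(4) *We have $A_\pm\le1$ and $C\subset[-A_+,A_-]$.*

*Proof:* Let $\Pi$ be a finite measure with compact support, let $c=\int z\,d\Pi$, and let $Z_s$ be the centered compound Poisson variable with jump measure $s\Pi$. Separating the cases of no jump, one jump and several jumps gives
$$\mathbf Eh(Z_s)=h(-sc)+s\int\big(h(z)-h(0)\big)\,d\Pi(z)+O(s^2)\tag{7}$$
as $s\downarrow0$, uniformly over all $1$-Lipschitz functions $h$.

Take $\Pi=\delta_t$ and apply (4) to the independent sum $Y+Z_s$. Writing $H'(0;\cdot)$ for the directional derivative, we get
$$H(t)-H(0)+H'(0;-t)\le Mt^2 .$$
By convexity the left side is at least $H'(0;t)+H'(0;-t)=2|t|\,\mathbf P(Y=0)$. Letting $t\to0$ shows that there is no atom at $0$, and (1) follows.

Next let $F\subset\mathbb R\setminus\{0\}$ be compact and take $d\Pi=z^{-2}\,d\nu|_F$. For $s<1$ we can write $Y$ in law as an independent sum $Y_s+Z_s$, where $Y_s$ has measure $\nu-s\nu|_F$. The convex functions $H_s(t)=\mathbf E|Y_s+t|$ converge uniformly to $H$, which is differentiable at $0$. Hence $(H_s(-sc)-H_s(0))/s\to-cH'(0)$. By (4) and (7),
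$$Ms\,\nu(F)\le\mathbf E|Y|-\mathbf E|Y_s|=s\int_F\frac{K(z)}{z^2}\,d\nu(z)+o(s).$$
Together with (1), this proves (2).

For $t>0$ we have
$$\frac{K(t)}{2M}=\int_{y<0}(t+y)_+\,d\rho\le\frac{t^2}2,\qquad\frac{K(-t)}{2M}=\int_{y>0}(t-y)_+\,d\rho\le\frac{t^2}2.\tag{8}$$
A convex function that touches a parabola from below is differentiable at the point of contact, with the same slope. Reading off value and slope in (8) gives (3), and hence $C\subset[-A_+,A_-]$. Finally, (8) at $t=1$ and (6) give $A_\pm-\frac12\le\frac12$. □

In particular $A_-+A_+=1/M$, and $Y$ has moments of all orders. Write $\langle\cdot\rangle$ for the average over $z$ under the probability $2\nu$, and put
$$\kappa=\langle z\rangle,\qquad\Delta_z\varphi(y)=\frac{\varphi(y+z)-\varphi(y)}z,\qquad\Delta_0\varphi=\varphi' .$$
We shall use the Stein identity
$$2\int y\,\varphi(y)\,d\rho=\Big\langle\int\Delta_z\varphi\,d\rho\Big\rangle.\tag{9}$$
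For $\varphi(y)=e^{ity}$ it follows by differentiating (3). Fourier inversion extends it to smooth functions of compact support. By truncation and mollification it holds for every continuous $\varphi$ that is $C^1$ away from $0$ with polynomially bounded derivative.

The first consequence is that a maximizer must be skew.

**Lemma 3.** *We have $|\kappa|>0.55$.*

*Proof:* Let $V=\langle z^2\rangle-\kappa^2$ and $Q=Y^2-\kappa Y-\frac12$. The second, third and fourth cumulants of $Y$ are $\frac12$, $\frac\kappa2$ and $\frac12\langle z^2\rangle$. Thus $\mathbf EQ=0$ and $\mathbf EQ^2=(1+V)/2$.

For $z\in C$, the tangents of $K$ at $0$ and at $z$ give $K(sz)\ge Mz^2(2s-1)_+$. Applying (9) to $|y|$ and to $y|y|$, we obtain
$$\mathbf E\,Y|Y|=\frac{H'(0)+M\kappa}2,$$
$$\mathbf E|Y|^3=\Big\langle\int_0^1H(sz)\,ds\Big\rangle\ge M+\frac{\kappa H'(0)}2+\frac M4\langle z^2\rangle .$$
With $w=1-\kappa^2/2\in[\frac12,1]$, it follows that $\mathbf E(|Y|Q)\ge\frac M2(w+V/2)$. Since $\operatorname{Var}|Y|=\frac12-M^2$, the Cauchy–Schwarz inequality and (5) yield
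$$e\ge\frac1{M^2}\ge2+\frac{(w+V/2)^2}{1+V}\ge2+w^2 .$$
Hence $\kappa^2\ge2(1-\sqrt{e-2})>0.304>0.55^2$. □

Replacing $Y$ by $-Y$ if necessary, we assume from now on that $0.55<\kappa\le1$. We bound the two masses $A_-$ and $A_+$ separately.

**Lemma 4.** *We have $A_-\ge1-(1-\kappa)/8$.*

*Proof:* Put $\delta=1-A_-$. We may assume $\delta>0$. Identity (9) for $\varphi(y)=\min(y,0)$ and Lemma 2(3) give
$$4\int_{y<0}y^2\,d\rho=2A_--\kappa .$$
Choose $z\in C$ with $z\ge\kappa$. Then $z\le A_-<1$. The interval $(-z,0)$ has mass $z$ and first absolute moment $z^2/2$. The half-line $(-\infty,-z)$ has first absolute moment $(1-z^2)/2>0$, so its mass $A_--z$ is positive. The Cauchy–Schwarz inequality on each of these two sets gives
$$2A_--\kappa\ge z^3+\frac{(1-z^2)^2}{A_--z}.$$
With $t=1-z$, so that $\delta<t<0.45$, this reads
$$1-\kappa\ge2\delta+t(1-t)+(2-t)^2\frac{t\delta}{t-\delta}.\tag{10}$$

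If $t\le1/3$, put $x=\delta/t\in(0,1)$. Then
$$\frac{1-\kappa}\delta\ge2+\frac{2/3}x+\frac{(5/3)^2}{1-x}\ge2+\Big(\sqrt{\tfrac23}+\tfrac53\Big)^2>8 .$$
If $t>1/3$, then (10) gives $1-\kappa\ge\frac29+4.4\,\delta$. Since $\frac29>0.49(1-\kappa)$, we again get $\delta<(1-\kappa)/8$. □

By (5) and Lemma 4,
$$A_+\le\sqrt e-1+\frac{0.45}8<b:=\frac34.\tag{11}$$

**Lemma 5.** *We have $A_+\ge\sqrt e-1+(1-\kappa)/8$. The inequality is strict unless $\nu$ is concentrated at $1$.*

*Proof:* **The test function.** For $y\ge0$ let
$$g(y)=\frac12\int_0^1t^{\,y-1/2}e^{(1-t)/2}\,dt,\qquad G(y)=g(y)-g(y+1).$$
Both functions are completely monotone, and $g(1/2)=\sqrt e-1$. Integration by parts, followed by differentiation, gives
$$(2y+1)g(y)=1+g(y+1),\qquad(2y+1)|g'(y)|=2g(y)+|g'(y+1)|.\tag{12}$$
Iterating the first relation gives $g(y)=\sum_{k\ge0}\prod_{i=0}^k(2y+1+2i)^{-1}$. This series yields the following values, rounded to five decimals.

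| $y$ | $0$ | $1/4$ | $1/2$ | $3/4$ |
|---|---|---|---|---|
| $g(y)$ | 1.41069 | 0.89692 | 0.64872 | 0.50434 |
| $g(y+1)$ | 0.41069 | 0.34539 | 0.29744 | 0.26085 |
| $G(y)$ | 1.00000 | 0.55154 | 0.35128 | 0.24349 |
| $g(y)-2g(y+\frac12)+g(y+1)$ | 0.52393 | 0.23363 | 0.12479 | 0.07442 |

Apply (9) to $\varphi(y)=g(y_+)-g(0)$. Since $2yg(y)=1-G(y)$, we obtain from (6)
$$A_+=\langle R(z)\rangle,\qquad R(z):=g(0)+\int_{y>0}G\,d\rho+\int\Delta_z\varphi\,d\rho .$$
It therefore suffices to prove
$$R(z)\ge g(\tfrac12)+\frac{1-z}8\quad\text{for }z\in C,\text{ strictly for }z<1.\tag{13}$$

**Comparison with Lebesgue measure.** Fix $z\in C$ and put $v=\max(0,-z)$. By Lemma 2(4) and (11), $v<b$. In terms of the second divided difference,
$$D_z(y):=\Delta_1g(y)-\Delta_zg(y)=(1-z)\,g[y,y+z,y+1].$$
On $[v,\infty)$ this function is convex and decreases to zero. We claim that
$$\int_{y>v}D_z\,d\rho\le\int_v^bD_z(y)\,dy.\tag{14}$$
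The function $D_z$ is a positive mixture of the functions $(t-y)_+$ with $t\ge v$, so it is enough to check these. By (8) and Lemma 2(3),
$$\int_{y>v}(t-y)_+\,d\rho\le\frac{t^2}2-v\Big(t-\frac v2\Big)=\frac{(t-v)^2}2 .$$
This is the required bound for $t\le b$. For $t>b$ the left side has slope at most $A_+-v$, while $\int_v^b(t-y)\,dy$ has the larger slope $b-v$. This proves (14).

**The case $0\le z\le1$.** For $z>0$, Jensen's inequality and Lemma 2(3) show that the interval $(-z,0)$ contributes at least $g(z/2)-g(0)$ to $\int\Delta_z\varphi\,d\rho$. Together with (14) this gives, also for $z=0$,
$$R(z)\ge g(z/2)-(1-z)J(z),\qquad J(z):=\int_0^bg[y,y+z,y+1]\,dy.\tag{15}$$

By (12), $g(\frac52)=4g(\frac32)-1>0.189$ and
$$|g'(\tfrac32)|\ge\tfrac14\big(2g(\tfrac32)+\tfrac13g(\tfrac52)\big)>0.164 .$$
Convexity gives $g(1+z/2)\ge g(\frac32)+0.082(1-z)$. Inserting this into the first relation of (12), we find
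$$g(z/2)-g(\tfrac12)\ge0.73\,\frac{1-z}{1+z}.\tag{16}$$

The function $J$ is convex, because $g''$ is convex and a second divided difference is an average of $g''/2$. With $\Gamma=\int_0^bG(y)\,dy$,
$$J(0)=g(0)-g(b)-\Gamma,\qquad J(1)=\Gamma+g(b+1)-g(1),$$
$$J(\tfrac12)=2\int_0^b\big(g(y)-2g(y+\tfrac12)+g(y+1)\big)\,dy .$$
Since $G$ is convex and decreasing, $\Gamma\ge\frac12G(\frac14)+\frac14G(\frac34)>0.3366$. The trapezoidal rule overestimates integrals of convex functions. With step $1/4$ it gives $\Gamma<0.3812$ and $J(\frac12)<0.329$. Hence
$$J(0)+\tfrac18<0.695,\qquad J(\tfrac12)+\tfrac18<0.455,\qquad J(1)+\tfrac18<0.36 .$$

Consider the convex function $0.73/(1+z)$. Its tangent at $z=1/4$ takes the values $0.7008$ and $0.4672$ at $z=0$ and $z=1/2$. Its tangent at $z=1$ takes the values $0.45625$ and $0.365$ at $z=1/2$ and $z=1$. Comparing these tangents with the chords of $J+\frac18$ shows that
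$$J(z)+\frac18<\frac{0.73}{1+z},\qquad0\le z\le1 .$$
Together with (15) and (16), this proves (13) for $z\ge0$.

**The case $z=-v<0$.** Jensen's inequality on $(0,v)$ and (14) give
$$R(-v)\ge g(v/2)+vG(v/2)-\int_v^bD_{-v}(y)\,dy .$$
The right side equals
$$\Big[vG(v/2)+\int_v^bG\Big]+\Big[\frac1v\int_{b-v}^bg\Big]-\Big[\frac1v\int_0^vg-g(v/2)\Big].$$
By convexity, the first bracket is at least
$$bG(\tfrac38)\ge\tfrac b2\big(3G(\tfrac12)-G(\tfrac34)\big)>0.3 .$$
By convexity and (12), the second is at least $g(b)+|g'(b)|v/2>0.5+0.2v$.

For the third bracket, observe that
$$\frac{\sqrt e}{2y+1}-g(y)=\frac{\sqrt e}2\int_0^1t^{\,y-1/2}(1-e^{-t/2})\,dt$$
is convex. So this bracket can only grow when $g$ is replaced by $\sqrt e/(2y+1)$. Expanding around $y=v/2$ bounds it by
$$\frac{\sqrt e}{1+v}\sum_{k\ge1}\frac1{2k+1}\Big(\frac v{1+v}\Big)^{2k}\le\frac{\sqrt e\,v^2}{3(1+v)(1+2v)}\le\frac{\sqrt e\,v}{3(3+2\sqrt2)}<\frac v{10}.$$
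Thus $R(-v)>0.8+0.1v$. For $v\le3/4$ this exceeds $\sqrt e-1+(1+v)/8$, which completes the proof of (13). □

*Proof (of Theorem 3):* Lemmas 4 and 5 give $1/M=A_-+A_+\ge\sqrt e$, with strict inequality unless $\nu$ is concentrated at $1$. By (5), $M=e^{-1/2}$ and $\nu=\frac12\delta_1$. So, up to the reflection made above, $Y+\frac12$ is Poisson with mean $1/2$. The inequality and its equality cases now follow from (4) and scaling. □

## 4. An application to Monte Carlo integration

Formula (2) turns the summation problem into a question about the mean absolute error of sampling on a Euclidean ball. That question can also be asked for $\operatorname{Int}(f)=\int_0^1f(t)\,dt$.

As in [Mat92, Section 3], a linear Monte Carlo method is a probability $P$ on the quadratures $u=\sum_{j=1}^nc_j\delta_{t_j}$. The number of rules is now unrestricted. Put
$$\varepsilon_n:=\inf_P\ \sup_{f\in C[0,1],\ \|f\|_2\le1}\ \int|\operatorname{Int}(f)-u(f)|\,dP(u).$$

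**Theorem 4.** *For every $n\in\mathbb N$,*
$$\frac{2e^{-1/2}}{1+\sqrt{2n+1}}\le\varepsilon_n\le\sqrt{\frac2{en}}+n^{-3/4}.$$
*Hence $\varepsilon_n\sim\sqrt{2/(en)}$, and crude Monte Carlo is asymptotically optimal among linear methods for this criterion.*

*Proof:* Lemma 1 gives the upper bound for crude Monte Carlo.

Let $P$ have finite error $\varepsilon$. Step functions are bounded pointwise limits of continuous functions. By Fatou's lemma, the mean absolute error at a step function $f$ is therefore at most $\varepsilon\|f\|_2$.

Divide $[0,1]$ into $q>n$ equal intervals. On each interval, independently, let $f$ equal $1$ with probability $\theta=1/(2n+1)$ and $0$ otherwise. For a fixed quadrature $u$, the variable $W=\operatorname{Int}(f)-u(f)$ has mean $\theta(1-u(1))$. Restricting to the event that $f$ vanishes on all intervals containing nodes, we find
$$\mathbf EW_+\ge\theta(1-\theta)^n(1-n/q)\ge\theta e^{-1/2}(1-n/q).$$
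Use $|W|=2W_+-W$ and integrate over $u$. Since $\mathbf E\|f\|_2\le\sqrt\theta$ and $\int|1-u(1)|\,dP\le\varepsilon$, we obtain
$$\varepsilon\sqrt\theta\ge2\theta e^{-1/2}(1-n/q)-\theta\varepsilon .$$
Letting $q\to\infty$ gives the lower bound. □

Mathé's method, with weights $1/(n+\sqrt n)$, has error $1/(1+\sqrt n)$ at the constant function $1$. For the mean absolute error on the $L_2$-ball it can thus be improved by the asymptotic factor $\sqrt{2/e}$, and no linear method improves it further.
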